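# An Exponential Lower Bound for Online Variational Inference under the True Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most online approximations of Bayesian inference are recursive: the last Gaussian approximation serves as the prior for the next observation. Do they retain the generalization properties of Bayesian inference, at least when every Bayesian assumption is true? We show that they do not. We consider logistic regression in dimension $d$, with a parameter drawn from the standard Gaussian prior, a correct likelihood, and i.i.d. covariates and offsets of polynomial size that are independent of the parameter. Exact Bayesian inference then learns from $O(d\log d)$ observations. We construct a design on which streaming variational Bayes has constant expected excess classification error at all times between a polynomial in $d$ and $d^{d/4}$. The same holds for the online natural gradient, assumed density filtering, the online Laplace approximation and the extended Kalman filter, with full covariance matrices, exact integrals and any fixed temperature.

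## 1. Introduction

Bayes' rule can be applied one observation at a time without any loss of information. When the posterior is intractable, it is usual to keep this recursion and to replace the posterior by a Gaussian distribution after each step. Streaming variational Bayes (Broderick et al., 2013; Nguyen et al., 2018; Lambert et al., 2022), its natural-gradient version (Jones et al., 2024), assumed density filtering (Opper, 1998; Minka, 2001) and the extended Kalman filter all work in this way. We call such methods *Gaussian filters*.

Chérief-Abdellatif, Alquier and Khan (2019) asked whether online approximations inherit the guarantees of the exact posterior. They obtained positive answers for two linearized algorithms that can be analyzed by online convex optimization, and argued that the phenomenon should be more general. They also pointed out that the classical proof breaks down because approximation errors accumulate. This leaves open whether the accumulation is a defect of the proof or of the recursion.

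A counterexample based on an adversary, a wrong model or a badly placed prior would only partly settle the matter, since one could blame the modelling. We therefore study the case most favourable to a Bayesian method. The parameter is drawn from the prior used by the algorithm, the likelihood is correct and log-concave, and the design is i.i.d. and chosen before the parameter. The recursive approximation is then the only departure from optimal prediction.

We prove that this departure can cost exponentially many observations. With constant probability, the filter becomes confidently wrong on a tenth of the population and remains so until time $d^{d/4}$. The labels that it gets wrong are essentially deterministic, and the prior alone predicts them correctly. On the same problem, the sequential variational approximation (SVA) of Chérief-Abdellatif et al. needs polynomially many observations.

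### 1.1 Related works

Regret bounds for exact Bayesian logistic regression are due to Kakade and Ng (2004). Ohn (2026) shows that fast rates survive approximation when the approximate posterior tracks the exact one closely enough in Wasserstein distance. Our example shows that Gaussian filters need not track it.

The closest positive results for the recursions themselves concern large samples or good initializations. Bercu et al. (2020) prove asymptotic efficiency of a truncated stochastic Newton method for logistic regression. De Vilmarest and Wintenberger (2021) bound the risk of a truncated extended Kalman filter after a convergence time, and their bound on that time is doubly exponential in the norm of the parameter. Bernstein–von Mises theorems are proved by Lee et al. (2025) for growing mini-batches, and by Lee et al. (2026) for single observations after a warm start. In the experiments of the latter paper, logistic regression works well even without a warm start.

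On the negative side, it is classical that step sizes of order $1/t$ can be very slow (Nemirovski et al., 2009), and Bertsekas (1996) discusses variants of the extended Kalman filter designed to accelerate it. Our construction uses this slowness as a building block. Phan et al. (2019) show that small inference errors can give Thompson sampling linear regret, in a setting where the algorithm influences which data are collected. We know of no earlier superpolynomial lower bound for Gaussian filters in logistic regression under the true prior.

## 2. Generalization Properties of Bayesian Inference under the True Prior

An *item* is an affine function $a(\theta)=x^T\theta+o$ on $\mathbb R^d$, with covariate $x\neq0$ and known offset $o$. A *design* is a distribution $\nu$ on items. With $\sigma(z)=1/(1+e^{-z})$, the data are generated by

$$\theta^*\sim\pi=\mathcal N(0,I_d),\qquad a_1,a_2,\ldots\overset{\text{i.i.d.}}{\sim}\nu,\qquad Y_t\sim\mathcal Be\big(\sigma(a_t(\theta^*))\big).\tag{1}$$

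The items are independent of $\theta^*$, and the labels are conditionally independent. The loss is $\ell_t(\theta)=\log(1+e^{a_t(\theta)})-Y_ta_t(\theta)$.

A predictor assigns a probability $\hat p(a)$ to each item. Write $p^*(a)=\sigma(a(\theta^*))$, and $\mathcal K$ for the Kullback–Leibler divergence. The excess logarithmic loss and the excess classification error are

$$\mathcal E(\hat p)=\mathbb E_{a\sim\nu}\,\mathcal K\big(\mathcal Be(p^*(a)),\mathcal Be(\hat p(a))\big),$$

$$\mathcal R(\hat p)=\mathbb E_{a\sim\nu}\Big[|2p^*(a)-1|\cdot\big|\mathbf 1_{\hat p(a)>1/2}-\mathbf 1_{p^*(a)>1/2}\big|\Big].$$

Pinsker's inequality gives $\mathcal R\le\sqrt{2\mathcal E}$. The following benchmark is a standard consequence of the argument of Kakade and Ng (2004), which is recalled in the appendix.

**Theorem 1.** *Assume that $\|x\|\le R$ for all items. The exact posterior predictive $\hat p_t$ after $t\ge1$ observations satisfies*

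$$\mathbb E\,\mathcal E(\hat p_t)\le\frac d{2t}\left[1+\log\left(1+\frac{tR^2}{4d}\right)\right].$$

A polynomial rate is also available to a tractable online method. Theorem 2 and Proposition 2 of Chérief-Abdellatif et al. (2019) bound the expected excess loss of the averaged mean of SVA, with learning rate $\gamma$ and given $\theta^*$, by

$$\mathbb E_{\theta\sim q}\,\mathcal E\big(a\mapsto\sigma(a(\theta))\big)+4\gamma R^2+\frac{\mathcal K(q,\pi)}{\gamma t}$$

for every mean-field Gaussian $q$. Taking $q=\mathcal N(\theta^*,I_d/t)$, averaging over $\theta^*$ and tuning $\gamma$ gives the rate $O(R\sqrt{d\log(et)/t})$.

## 3. Online Variational Inference and Gaussian Filters

The loss depends on $\theta$ through a single logit. The usual Gaussian approximations therefore share the following form, and differ only in two scalar functions $g$ and $h$.

> **Algorithm 1: Gaussian filter**
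>
> Start from $q_0=\mathcal N(m_0,\Sigma_0)=\pi$. For $t=1,2,\ldots$:
>
> 1. Observe $a_t$, with covariate $x_t$, and $Y_t$. Set $z=a_t(m_{t-1})$ and $v=x_t^T\Sigma_{t-1}x_t$.
> 2. With $g=g(z,v,Y_t)$ and $h=h(z,v,Y_t)$, define $q_t=\mathcal N(m_t,\Sigma_t)$ by
> $$m_t=m_{t-1}+g\,\Sigma_{t-1}x_t,\qquad\Sigma_t^{-1}=\Sigma_{t-1}^{-1}+h\,x_tx_t^T.$$

The update changes the law of the logit from $\mathcal N(z,v)$ to $\mathcal N(z^+,v^+)$, where

$$z^+=z+gv,\qquad v^+=\frac v{1+hv}.$$

It commutes with affine changes of coordinates. Throughout, $\eta\in(0,1]$ is a fixed temperature parameter, and $\eta=1$ gives the untempered algorithms.

### 3.1 Streaming Variational Bayes

Here $q_t$ minimizes $\eta\,\mathbb E_q[\ell_t]+\mathcal K(q,q_{t-1})$ over all Gaussian distributions. The objective is strictly convex in $(m,\Sigma^{1/2})$. Its stationarity conditions give Algorithm 1 with

$$g=\eta\,\mathbb E[y-\sigma(W)],\qquad h=\eta\,\mathbb E[\sigma'(W)],\qquad W\sim\mathcal N(z^+,v^+).\tag{2}$$

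The online Laplace approximation is (2) with $W=z^+$.

### 3.2 Natural Gradient Variational Inference

One natural-gradient step on the same objective gives

$$g=\frac{\eta\,\mathbb E[y-\sigma(W)]}{1+hv},\qquad h=\eta\,\mathbb E[\sigma'(W)],\qquad W\sim\mathcal N(z,v).\tag{3}$$

This is the method of Jones et al. (2024). It is also the NGVI update of Chérief-Abdellatif et al. without the term that pulls towards the initial prior. The extended Kalman filter is (3) with $W=z$.

### 3.3 Assumed Density Filtering

Here $q_t$ has the same mean and covariance as the distribution proportional to $q_{t-1}e^{-\eta\ell_t}$. Thus $z^+$ and $v^+$ are the mean and variance of the density proportional to

$$\exp\left(-\frac{(s-z)^2}{2v}-\eta\big[\log(1+e^s)-ys\big]\right).\tag{4}$$

## 4. Lower Bounds for Gaussian Filters

We use two properties of $g$ and $h$, with a constant $\Gamma\ge1$. The first says that the update is close to Bayes' rule when the logit is precisely known or lies far in a tail.

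**Assumption 4.1.** *For all $z\in\mathbb R$, $v>0$ and $y\in\{0,1\}$,*

$$|g-\eta(y-\sigma(z))|\le\Gamma\sqrt v\,e^{\Gamma v}\sigma'(z),\qquad0\le h\le\min\{1,\Gamma e^{\Gamma v}\sigma'(z)\}.$$

*Moreover, $h\ge\sigma'(z)/\Gamma$ when $v\le1$.*

The second says that an unsurprising label moves the mean, but not by much more than it reduces the standard deviation.

**Assumption 4.2.** *For $y=1$ and $z\ge0$, we have $g\ge e^{-\Gamma(1+z+\sqrt v)}$. If also $v\ge1$, then $z^+-z\le\Gamma(\sqrt v-\sqrt{v^+})$.*

**Proposition 1.** *The five algorithms of Section 3 satisfy both assumptions, with $\Gamma$ depending only on $\eta$.*

### 4.1 Main result

**Theorem 2.** *Consider a Gaussian filter satisfying Assumptions 4.1 and 4.2. There are constants $c,C>0$, depending only on $\eta$ and $\Gamma$, with the following property. For every $d\ge C$, there is a design on at most $3d$ items, all with $\|x\|,|o|\le d^{27}$, such that under (1), with probability at least $c$,*

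$$\mathcal R(\hat p_t)\ge\frac1{10}\quad\text{and}\quad\mathcal E(\hat p_t)\ge\frac{d^3}{10}\qquad\text{for all }d^C\le t\le d^{d/4}.$$

*Here $\hat p_t(a)$ may be the predictive probability $\mathbb E_{\theta\sim q_t}\sigma(a(\theta))$, the plug-in $\sigma(a(m_t))$, or the averaged plug-in $\sigma(a(t^{-1}\sum_{s\le t}m_s))$.*

On this design, Theorem 1 gives $\mathbb E\,\mathcal E=O(d\log(dt)/t)$ for exact inference. Since excess losses are nonnegative, the filter has expected regret at least of order $d^3t$ for $2d^C\le t\le d^{d/4}$. The regret of exact inference against $\theta^*$ is $O(d\log(dt))$ in expectation. In particular, no bound of the form $\mathrm{poly}(d,R)\,t^{-\alpha}$ with $\alpha>0$ holds for any of the five algorithms, even on average over their own prior.

The failure can also be made overwhelmingly likely.

**Corollary 1.** *Under the same assumptions, and with other constants $c,C>0$, for every $d\ge C$ there is a design with $\|x\|,|o|\le d^{27}$ such that, with probability at least $1-e^{-c\sqrt d}$, we have $\mathcal R(\hat p_t)\ge c$ for all $d^C\le t\le e^{\sqrt d}$.*

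### 4.2 The design

Write $n=d-1$ and $\theta=(\theta_0,\ldots,\theta_n)$, and set

$$B=n^3,\quad\lambda=n^{14},\quad M=n^{26},\quad p=\frac1{n(n+5)},\quad b_k=2B(n+1-k).$$

We use the coordinates

$$u=\theta_0\log n,\qquad w_k=b_k+\theta_k/\sqrt\lambda\quad(1\le k\le n).$$

The prior then has mean $(0,b)$ and precision $\mathrm{diag}((\log n)^{-2},\lambda I_n)$. The design depends on the filter only through two deterministic numbers, $Z=O(\log n)$ and $\tau=n^{O(1)}$, defined in Lemma 1 of the appendix.

| Item | Logit | Probability |
|---|---|---|
| trigger | $u$ | $1/2-1/\tau$ |
| kick | $M(u-Z-3)-(\lambda/\eta)\,b^T(w-b)$ | $1/\tau$ |
| wall $k$, for $k\le n$ | $w_k$ | $2p$ |
| ceiling $k$, for $k\le n$ | $4nB-w_k$ | $p$ |
| rope $k$, for $k<n$ | $w_k-w_{k+1}-B$ | $(n-k)p$ |

We call the last three families *train items*. Their total probability is $1/2$. Their logits are all at least $B$ at the prior mean, so their labels are essentially always $1$. Informally, the failure has three stages.

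*Overconfidence.* If $\theta_0^*$ exceeds a constant, the trigger returns a polynomially long run of ones. The exact posterior learns a lower bound on $u$. The filter instead concentrates tightly near $Z$, well below the true value.

*Displacement.* A kick now arrives with label $1$, because the true $u$ exceeds $Z+3$. The filter has ruled this out, so it explains the label by moving its estimate of $w$ from $b$ to $0$. Its estimate of $u$ then passes $Z+3$, and later kicks have no effect.

*Slow return.* Think of the $w_k$ as the carriages of a train. For $k\ge2$, the forces on carriage $k$ balance at $0$ until carriage $k-1$ has travelled a distance of order $B$. While it waits, carriage $k$ sits where the loss of its wall is curved, so its precision grows linearly with time. The longer it has waited, the more slowly it then moves. Each carriage thus multiplies the elapsed time by a power of $n$.

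### 4.3 Scope

The theorem concerns a fixed temperature and algorithms that neither revisit data nor discount their precision. It does not cover NGVI with forgetting. It is compatible with the bound of Chérief-Abdellatif et al. for their linearized streaming algorithm, whose learning rates are divided by the current variances and so cancel the accumulated precision.

The design is nearly separable and was built for the purpose, and we have not optimized the constants or exponents. The result concerns finite samples and does not assert inconsistency as $t\to\infty$.

## 5. Conclusion

The accumulation of errors in recursive Gaussian approximations is real. It can raise the sample complexity from nearly linear to exponential in the dimension, with no adversary and with a correct prior and likelihood. The guarantees of SVA therefore do not extend to these recursions. It remains open whether a temperature that decreases with the horizon restores a polynomial bound under the true prior.

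## Appendix

### A.1 Conventions and tools

The positive constants $c,C$ depend only on $\eta$ and $\Gamma$ and may change from line to line. We write $\asymp$ for equality up to such constants, and assume that $n$ is large.

Let $T=\lfloor d^{d/4}\rfloor$, so that $\log T\le n^2$. A quantity is *negligible* if its norm is at most $e^{-cn^3}$, uniformly over times $t\le2T$. Multiplying by a fixed power of $T$ preserves this property.

Since $\sigma'(z)=\sigma(z)\sigma(-z)$ and $|(\log\sigma')'|\le1$,

$$e^{-|s|}\sigma'(z)\le\sigma'(z+s)\le e^{|s|}\sigma'(z),\qquad|\sigma(z+s)-\sigma(z)|\le|s|e^{|s|}\sigma'(z).\tag{5}$$

For $v\le1$, Assumption 4.1 gives

$$|g-\eta(y-\sigma(z))|\le C\sqrt v\,\sigma'(z),\qquad h\asymp\sigma'(z).\tag{6}$$

Hence there is a constant $\bar v\in(0,1/2]$ such that

$$z^+-z\asymp\log(v/v^+)\asymp ve^{-z}\qquad\text{when }y=1,\ z\ge0,\ v\le\bar v.\tag{7}$$

We use Doob's $L^2$ maximal inequality, and Ville's inequality: a nonnegative supermartingale ever reaches $r$ times its initial value with probability at most $1/r$.

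### A.2 A run of ones

**Lemma 1.** *Let $(z_j,v_j)$ be obtained by iterating $(z,v)\mapsto(z^+,v^+)$ with $y=1$, from $(z_0,v_0)=(0,\log^2n)$. There is an index $J$ such that, with $Z=z_J$ and $\tau=e^Z/v_J$:*

1. *$\log n\le Z\le C\log n$, $\ v_J\le M^{-2}$, $\ \tau\le n^C$ and $J\le C\tau$;*
2. *for $J\le j\le J+c\tau$, we have $Z\le z_j\le Z+1$ and $cv_J\le v_j\le v_J$.*

*Proof.* The sequence $z_j$ increases and $v_j$ does not increase. By Assumption 4.2, the steps with $v\ge1$ move $z$ by at most $\Gamma\log n$ in total. For a step with $v<1$, (6) and $z\ge0$ give $g\le Ch$. Such a step moves $z$ by at most $Chv\le C\log(v/v^+)$. Therefore

$$z_j\le\Gamma\log n+C\max\{0,\log(1/v_j)\}.\tag{8}$$

While $v_j>\bar v$, we thus have $z_j\le C\log n$. Each step then moves $z$ by at least $\bar v\,e^{-\Gamma(1+z_j+\log n)}\ge n^{-C}$. So the first index $j_0$ with $v_{j_0}\le\bar v$ is at most $n^{C_0}$, for a constant $C_0$. Since $h\le1$, we have $v_{j_0}\ge\bar v/2$.

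From $j_0$ on, (7) applies. It gives $v_j\ge ce^{-Cz_j}$, and hence $z_j\to\infty$. Let $J$ be the first index with $z_J\ge\alpha\log n$. We choose the constant $\alpha\ge\max(1,C_0)$ so large that (8) forces $v_J\le M^{-2}$. Then $J>j_0$, $Z\le\alpha\log n+C$ and $n^\alpha\le\tau\le n^C$.

For $j_0\le j<J$, (7) gives $e^{z_{j+1}}-e^{z_j}\ge cv_j\ge cv_J$. Hence $J\le n^{C_0}+Ce^Z/v_J\le C\tau$. Finally, by (7), each step after $J$ increases both $z$ and $\log(1/v)$ by at most $C/\tau$, which proves the second claim. ∎

### A.3 The slow return

Let $(\mathcal F_t)$ be a filtration such that $a_t\sim\nu$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. For a train item $a$, let $x_a\in\mathbb R^n$ be its gradient in the coordinates $w$. Put $X_t=x_{a_t}$ if $a_t$ is a train item, and $X_t=0$ otherwise.

**Lemma 2.** *Consider adapted sequences satisfying*

$$w_t=w_{t-1}+g_tP_{t-1}^{-1}X_t+\varepsilon_t,\qquad P_t=P_{t-1}+h_tX_tX_t^T,\qquad P_0=\lambda I_n,$$

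*where $w_0$ and the $\varepsilon_t$ are negligible. Assume that on train items $g_t,h_t$ satisfy (6) with $y=1$, $z=a_t(w_{t-1})$ and $v=X_t^TP_{t-1}^{-1}X_t$. Then, with probability at least $1-2/n$, for all $t\le T$,*

$$\|w_t\|_\infty\le2n^6\qquad\text{and}\qquad|w_{t,k}|\le1\ \text{ for all }k\ge n/2.$$

*Proof.* In this proof, write $\Sigma_t=P_t^{-1}$ and

$$L(w)=\sum_{a\text{ train}}\nu(a)\log(1+e^{-a(w)}).$$

Note that $v\le2/\lambda$ and that each step has length at most $C/\lambda$.

**Step 1: confinement.** Fix $t$ and abbreviate $w=w_{t-1}$ and $\Sigma=\Sigma_{t-1}$. Set

$$\Delta=g_t\Sigma X_t,\qquad G=\nabla L(w)^T\Sigma\nabla L(w),\qquad Q=\sum_{a\text{ train}}\nu(a)\,\sigma'(a(w))\,\|\Sigma x_a\|^2.$$

For every train item we have $|x_a^T\Delta|\le1$ and $(x_a^T\Delta)^2\le C\|\Sigma x_a\|^2$. Taylor's formula and (5) give

$$L(w+\Delta)\le L(w)+\nabla L(w)^T\Delta+CQ.$$

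Next, $|\nabla L(w)^T\Sigma X_t|\le\sqrt{Gv}$ and $v^2\le2\|\Sigma X_t\|^2$. So (6) and the Cauchy–Schwarz inequality give

$$\mathbb E[\nabla L(w)^T\Delta\mid\mathcal F_{t-1}]\le-\eta G+C\sqrt G\;\mathbb E[v\sigma'(z)\mid\mathcal F_{t-1}]\le-\eta G+C\sqrt{GQ}\le CQ.$$

On the other hand,

$$\mathrm{tr}\,\Sigma_{t-1}-\mathrm{tr}\,\Sigma_t=\frac{h_t\|\Sigma X_t\|^2}{1+h_tv}$$

has conditional mean at least $cQ$. As $L$ is Lipschitz, there are a constant $C_1$ and a negligible number $\omega\ge0$ such that

$$L(w_t)+C_1\,\mathrm{tr}\,\Sigma_t+(T-t)\omega,\qquad0\le t\le T,$$

is a nonnegative supermartingale. Its initial value is at most $B$. With probability at least $1-1/n$, we therefore have $L(w_t)\le nB$ for all $t\le T$. The walls and ceilings then give $|w_{t,k}|\le nB/p+4nB\le2n^6$.

**Step 2: the precision matrix and the noise.** Let $\mathbf e_k$ be the basis vectors. We can write

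$$P_t=\mathrm{diag}(D_{t,1},\ldots,D_{t,n})+\sum_{k<n}H_{t,k}(\mathbf e_k-\mathbf e_{k+1})(\mathbf e_k-\mathbf e_{k+1})^T,$$

where $D_{t,k}\ge\lambda$ and $H_{t,k}\ge0$ are nondecreasing in $t$. This matrix is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Applying $P_t$ to the all-ones vector shows that $\sum_k(\Sigma_t)_{jk}D_{t,k}=1$. Hence

$$0\le(\Sigma_t)_{jk}\le1/D_{t,k},\qquad|\mathbf e_k^T\Sigma_t\nabla L(w)|\le1/D_{t,k}\quad\text{for all }w.\tag{9}$$

Put $U_t=\lambda+pt$ and $\xi_t=g_tX_t+\eta\nabla L(w_{t-1})$, so that

$$w_t-w_{t-1}=\Sigma_{t-1}\big(-\eta\nabla L(w_{t-1})+\xi_t\big)+\varepsilon_t.\tag{10}$$

By (6), $\|\xi_t\|_\infty\le C$ and $\|\mathbb E[\xi_t\mid\mathcal F_{t-1}]\|_\infty\le C\lambda^{-1/2}$.

Let $(f_t)$ be predictable vectors with $\|f_t\|_1\le n^2/U_{t-1}$. We have

$$\sum_{t\le T}U_{t-1}^{-1}\le Cn^4,\qquad\sum_{t\le T}U_{t-1}^{-2}\le Cn^2/\lambda.$$

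So the absolute conditional means of the $f_t^T\xi_t$ sum to at most $C/n$, and their conditional variances sum to at most $Cn^{-8}$. By Doob's inequality, except with probability $Cn^{-6}$,

$$\max_{s\le s'\le T}\Big|\sum_{s<t\le s'}f_t^T\xi_t\Big|\le C/n.\tag{11}$$

For each $k$, we apply this to $f_t=\mathbf e_k/D_{t-1,k}$ and to $f_t=\Sigma_{t-1}\mathbf e_k$, both multiplied by the indicator of $\{D_{t-1,k}\ge U_{t-1}/n\}$. The second choice is admissible by (9).

If $N_{t,k}$ counts the occurrences of wall $k$ up to time $t$, then $\exp(pt-N_{t,k})$ is a supermartingale. Hence $N_{t,k}\ge pt-n$ for all $t$, except with probability $e^{-n}$.

All these events hold together with probability at least $1-1/n$. The rest of the proof takes place on their intersection.

**Step 3: the carriages leave in order.** Define

$$A_k=\inf\{t:|w_{t,k}|>1\},\qquad S_k=\inf\{t:|w_{t,k}|>B/4\},\qquad S_{n+1}=\infty.$$

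Up to time $A_k$, each occurrence of wall $k$ adds at least $c$ to the $k$-th diagonal term. Thus

$$D_{t,k}\ge cU_t\qquad\text{for }t\le\min(A_k,T).\tag{12}$$

Let $k\ge2$ and $A_k\le T$. We first show that $\min(S_{k-1},S_{k+1})<A_k$. Suppose not. At all times before $A_k$, the ropes adjacent to $k$ then have logits at most $-B/2$, so their coefficients $H$ remain negligible. The contribution of ceiling $k$ to the gradient is also negligible. Up to negligible terms, at those times,

$$\partial_kL(w)=-2p\,\sigma(-w_k)-(n-k)p+(n-k+1)p=p\tanh(w_k/2).$$

Multiply (10) by $P_{t-1}$ and read row $k$. For $t\le A_k$, up to a negligible term,

$$w_{t,k}-w_{t-1,k}=-\frac{\eta p\tanh(w_{t-1,k}/2)}{D_{t-1,k}}+\frac{\xi_{t,k}}{D_{t-1,k}}.$$

Consider the longest time interval ending at $A_k$ on which $w_{t,k}$ has constant nonzero sign. At its start, $|w_{t,k}|\le C/\lambda$. On this interval the first term points towards zero, and the second sums to $O(1/n)$ by (11) and (12). So $|w_{A_k,k}|=O(1/n)$, a contradiction.

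Downward induction on $k$ now gives

$$k\ge2\text{ and }A_k\le T\quad\Longrightarrow\quad S_{k-1}<A_k.\tag{13}$$

For $k=n$ this holds because $S_{n+1}=\infty$. For $k<n$, the alternative $S_{k+1}<A_k$ and the induction hypothesis would give $S_k<A_{k+1}\le S_{k+1}<A_k\le S_k$, which is impossible.

**Step 4: each carriage multiplies the time.** We claim that, for every $k$,

$$S_k\le T\quad\Longrightarrow\quad U_{S_k}\ge n^{2/3}U_{A_k}.\tag{14}$$

Otherwise, for $A_k<t\le S_k$, (12) and monotonicity give $D_{t-1,k}\ge cU_{A_k}\ge U_{t-1}/n$. Summing coordinate $k$ of (10), and using (9) and (11), we obtain

$$\frac B4-2\le\frac{S_k-A_k}{cU_{A_k}}+1\le\frac{n^{2/3}}{cp}+1=O(n^{8/3}).$$

This is impossible, since $B=n^3$.

Finally, suppose that $A_k\le T$ for some $k\ge n/2$. By (13), we have $A_1\le S_1<A_2\le\cdots\le S_{k-1}<A_k$. Then (14) gives $\lambda+pT\ge\lambda n^{(n-2)/3}$, which contradicts $T\le(n+1)^{(n+1)/4}$. ∎

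### A.4 Proofs

**Proof of Theorem 2.** We use the design of Section 4.2. It has $3n+1$ items. In the original coordinates, their covariates and offsets have size $O(M\log n)\le d^{27}$.

**Step 1: the parameter.** Condition on a value of $\theta^*$ such that

$$u^*\ge2\log\tau,\qquad\|w^*-b\|_\infty\le1.$$

These values have prior probability at least $c$, because $u^*=\theta_0^*\log n$ and $\log\tau\le C\log n$. A trigger now has label $0$ with probability at most $\tau^{-2}$. Since $u^*\ge2Z$, every other item has true logit at least $B-2$.

We analyze a modified process, in which:

- all labels other than those of the trigger are set to $1$;
- each kick after the first is ignored unless its coefficients satisfy $|g|+h\le e^{-B}$.

The first modification changes a label before time $T$ with probability at most $Te^{2-B}=o(1)$. On the event constructed below, no kick will be ignored up to time $T$.

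**Step 2: the first kick.** Let $t_0$ be the time of the first kick. Let $E_1$ be the event that $t_0\le\tau^2$, that the number of earlier triggers lies in the interval $[J,J+c\tau]$ of Lemma 1, and that all these triggers have label $1$. Among triggers and kicks, each is independently a kick with probability $2/\tau$. Since $J\le C\tau$, we have $\mathbb P(E_1)\ge c$. We work on $E_1$.

Write $(u_t,w_t)$ for the mean of the filter. Before $t_0$, its covariance is block diagonal, and the $u$ block follows the sequence of Lemma 1.

As long as $\|w_t-b\|_\infty\le1$, train items have logits at least $B-2$, so their coefficients $g,h$ are negligible by (6). By induction, before $t_0$ the mean and precision of the $w$ block differ negligibly from $b$ and $\lambda I_n$.

At time $t_0$, the kick therefore has $z\le-M$ and

$$v\le M^2v_J+\lambda\|b\|^2/\eta^2=O(M/n^3).\tag{15}$$

By Assumption 4.1, $h$ and $g-\eta$ are negligible. Up to a negligible term, the mean of $w$ moves by $\eta\lambda^{-1}(-\lambda b/\eta)=-b$. Thus $w_{t_0}$ is negligible. The mean of $u$ increases by at most $2Mv_J\le2/M$, so $Z\le u_{t_0}\le Z+2$.

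**Step 3: decoupling.** For $t\ge t_0$, write the precision matrix as

$$\mathrm{diag}(1/V_t,\;P_t)+F_t.$$

Here $1/V_t$ collects the prior precision of $u$ and the contributions of triggers. The matrix $P_t$ is $\lambda I_n$ plus the contributions of train items after $t_0$. The remainder $F_t$ comes from kicks and earlier train items. It is positive semidefinite and negligible.

The covariance is therefore dominated by $\mathrm{diag}(V_t,P_t^{-1})\preceq I_d$, and differs from it negligibly. In particular, on triggers and train items, (6) remains true when $v$ is computed from this block-diagonal matrix. Also, (15) holds for all later kicks.

Conditionally on the past at $t_0$, the sequence $(w_{t_0+t},P_{t_0+t})$ thus satisfies the hypotheses of Lemma 2. With conditional probability $1-o(1)$,

$$\|w_t\|_\infty\le2n^6,\qquad|w_{t,k}|\le1\quad(k\ge n/2),\qquad\text{for }t_0\le t\le T.\tag{16}$$

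Similarly, up to negligible terms, $u_t-u_{t-1}$ equals $g_tV_{t-1}$ on triggers and zero on other rounds.

**Step 4: later kicks are harmless.** Let $E_2$ be the event that the first $\lceil C_2\tau\rceil$ triggers or kicks after $t_0$ are all triggers with label $1$. For any constant $C_2$, its conditional probability is bounded below by a positive constant.

During this run, as long as $u_t\le Z+6$, (7) shows that $\log(1/V_t)$ increases by at most $C$ in total. So $V_t\ge cv_J$, and each trigger raises $u_t$ by at least $c/\tau$. For $C_2$ large enough, on $E_2$, the mean $u_t$ exceeds $Z+6$ before any further kick in $(t_0,T]$.

We now show that it does not fall back. Call a round $t>t_0$ *active* if it is a trigger and $u_{t-1}\in[Z,Z+6]$. Condition on the past and on the round being active. By (6), with $V_{t-1}\le M^{-2}$ and $\tau\ge e^Z$,

$$\mathbb E[g_t]\ge ce^{-Z}-C\tau^{-2}\ge0,\qquad\mathbb E[g_t^2]\le Ce^{-Z}.$$

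Moreover, $h_t\ge ce^{-Z}$ for either label. The martingale part of the sum of $g_tV_{t-1}$ over active rounds therefore has total conditional variance at most

$$C\sum_{t\text{ active}}h_tV_{t-1}^2\le C\sum_{t>t_0}(V_{t-1}-V_t)\le CM^{-2}.$$

By Doob's inequality, it stays in $[-1/4,1/4]$ with probability $1-o(1)$. The drift is nonnegative and individual steps are $o(1)$. On this event, $u_t$ cannot descend from above $Z+6$ to below $Z+4$ by time $T$.

Intersect this event with $E_2$ and (16). Since $\|b\|_1\le2n^5$, every kick in $(t_0,T]$ then has

$$z\ge M-C\lambda n^{11}\ge M/2.$$

With (15), Assumption 4.1 gives $|g|+h\le e^{-M/4}$, so no kick is ignored. Collecting the probabilities, the unmodified filter satisfies $E_1$ and (16) with probability at least $c$.

**Step 5: the error.** The ropes with $k\ge n/2$ have total probability $1/8+o(1)$, and satisfy $p^*(a)\ge1-e^{2-B}$. By (16), for $t_0\le t\le T$ their logits under $q_t$ have mean at most $2-B$ and variance at most $1$. Since $\sigma(s)\le e^s$, both the predictive probability and the plug-in are at most $e^{3-B}$.

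Before time $t_0\le\tau^2$, the means of these logits are at most $B+1$. For $t\ge n\tau^2$, the averaged logits are therefore at most $-(1-o(1))B$.

For all three predictors and all $n\tau^2\le t\le T$, we conclude that

$$\mathcal R(\hat p_t)\ge\tfrac18-o(1),\qquad\mathcal E(\hat p_t)\ge\big(\tfrac18-o(1)\big)n^3.$$

As $n\tau^2\le d^C$, the theorem follows. ∎

**Proof of Corollary 1.** Let $N=\lfloor\sqrt d\rfloor$. Place $N$ copies of the $N$-dimensional design of Theorem 2 on disjoint blocks of coordinates, and choose a block uniformly at each round. The filter remains block diagonal.

The blocks have independent parameters and independent streams of observations. By Chernoff's bound, except with probability $e^{-cN}$, the event of Theorem 2 holds for a constant fraction of them. With $C$ as in that theorem, every block has received $N^C$ observations by time $N^{C+2}$, except with probability $e^{-N}$. No block receives more than $e^{\sqrt d}\le N^{N/4}$ observations in the stated range. The result follows because $\mathcal R$ is the average of the nonnegative errors of the blocks. ∎

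**Proof of Proposition 1.** We first treat the four algorithms defined by (2) and (3).

*Assumption 4.1.* We have $|g|\le1$ and $0\le h\le1/4$. The variable $W-z$ is Gaussian, possibly degenerate, with mean in $[-v,v]$ and variance at most $v$. Hence

$$\mathbb E\,e^{|W-z|}\le Ce^{Cv},\qquad\mathbb E\big[|W-z|\,e^{|W-z|}\big]\le C\sqrt v\,e^{Cv}.\tag{17}$$

Also, $\mathbb E\,e^{-|W-z|}\ge1/\mathbb E\,e^{|W-z|}$. The denominator in (3) changes $g$ by at most $hv$. The assumption now follows from (5).

*Assumption 4.2.* Let $y=1$ and $z\ge0$, and put $\delta=z^+-z\ge0$. Then $W$ has nonnegative mean. We claim that

$$\mathbb E\,\sigma(-W)\le C(1+\sqrt v)\,\mathbb E\,\sigma'(W).\tag{18}$$

Indeed, $\sigma(-s)\le4\sigma'(s)$ for $s\ge-1$. If $W$ has a density $f$, then $\mathbb P(W<-1)\le C\sqrt v\,f(-1)$ by the Gaussian tail bound. Since $f$ increases on $[-1,0]$, we have $f(-1)\le\mathbb P(-1\le W\le0)\le C\,\mathbb E\sigma'(W)$. This proves (18).

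For (2), Gaussian integration by parts and $s\sigma(-s)\le1$ also give

$$\delta^2\le\delta z^+=\eta v\big(\mathbb E[W\sigma(-W)]+\mathrm{Var}(W)\,\mathbb E\sigma'(W)\big)\le v(1+v^+h)\le2v.$$

For $v\ge1$, in both (2) and (3), it follows that

$$\delta\le C\sqrt v\,\frac{hv}{1+hv}=C\sqrt v\Big(1-\frac{v^+}v\Big)\le2C\big(\sqrt v-\sqrt{v^+}\big).\tag{19}$$

Finally, $g\ge\eta\,\sigma(-z-\sqrt{2v})/2$ in (2), and $g\ge\eta\,\sigma(-z)/(2+2v)$ in (3). Both imply the required lower bound.

*Assumed density filtering.* Let $W,W'$ be independent with density (4). The ratio of this density to that of $\mathcal N(z,v)$ is at most $e^{|s-z|+\sqrt v}$, so (17) still holds. For $v\le1$, the ratio is at least $ce^{-|s-z|}$. Integration by parts gives

$$g=\eta\,\mathbb E[y-\sigma(W)],$$

$$\kappa:=1-\frac{v^+}v=\eta\,\mathrm{Cov}(W,\sigma(W))=\eta\,\mathbb E\big[(W'-W)_+\big(\sigma(W')-\sigma(W)\big)\big].$$

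Thus $h=\kappa/v^+\ge\kappa/v\ge0$. The Cramér–Rao inequality $1/v^+\le1/v+\eta\,\mathbb E\sigma'(W)$ gives $h\le\eta\,\mathbb E\sigma'(W)$. For $v\le1$, restricting the expectation to $W\in[z-\sqrt v,z]$ and $W'\in[z+\sqrt v,z+2\sqrt v]$ gives $\kappa\ge cv\sigma'(z)$. With (5) and (17), this proves Assumption 4.1.

Now let $y=1$ and $z\ge0$, and put $\psi(s)=\sigma(s)^\eta\sigma(-s)\ge\sigma'(s)$. For $W_0\sim\mathcal N(z,v)$,

$$g=\eta\,\frac{\mathbb E\,\psi(W_0)}{\mathbb E[\sigma(W_0)^\eta]}\ge\eta\,\mathbb E\sigma'(W_0)\ge\eta\,\sigma'(z)e^{-\sqrt v}.$$

For $s\ge0$, we have $\psi(z+s)\le2\sigma'(z+s)\le2\sigma'(z-s)\le2\psi(z-s)$. Reflection about $z$ therefore gives

$$\eta\,\mathbb E[\sigma(-W)\mathbf 1_{W\le z}]\ge g/3.$$

Since $\sigma^\eta$ is increasing, $\mathbb P(W'\ge z+\sqrt v)\ge\mathbb P(W_0\ge z+\sqrt v)\ge c$. If $v\ge1$, $W\le z$ and $W'\ge z+\sqrt v$, then $\sigma(W')-\sigma(W)\ge0.4\,\sigma(-W)$. Hence $\kappa\ge c\sqrt v\,g$, that is, $gv\le C\sqrt v\,\kappa$. We conclude as in (19). ∎

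**Proof of Theorem 1.** The cumulative loss of the exact predictive is $-\log\mathbb E_\pi\exp(-\sum_{i\le t}\ell_i)$. By Jensen's inequality, it is at most $\mathbb E_q\sum_{i\le t}\ell_i+\mathcal K(q,\pi)$ for every $q$.

Take $q=\mathcal N(\theta^*,s^2I_d)$ with $s^{-2}=1+tR^2/(4d)$. Since $\sigma'\le1/4$, the regret against $\theta^*$ is at most

$$\frac{tR^2s^2}8+\frac{\|\theta^*\|^2}2+\frac d2(s^2-1-\log s^2)=\frac{\|\theta^*\|^2}2+\frac d2\log\left(1+\frac{tR^2}{4d}\right).$$

The expected regret equals $\sum_{i=0}^{t-1}\mathbb E\,\mathcal E(\hat p_i)$. Under (1), $\hat p_i$ minimizes the expected loss among all predictors based on $i$ observations, so these terms do not increase with $i$. Taking expectations and dividing by $t$ proves the claim. ∎
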